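# Identifying Market-by-market Entry from Total Profits: Independent Fixed Costs and Latent Firm Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what total profits reveal about unobserved entry decisions. Profit is the sum of a domestic component, a shock of unknown distribution, and the gains from an unknown number of markets, each entered when it covers a latent firm-specific fixed cost. Suppose that the shock and the cost draws are independent of each other and of productivity, that costs are bounded below, that profit functions and cost distributions are smooth, and that every market has marginal entrants. Then the distribution of profits on an arbitrarily short productivity interval identifies the number of markets. Up to labels, it also identifies each market's entry probability, direction of selection, and distribution of gains. The lower bound on costs can be weakened but not dropped. Within an explicit nondegenerate class, identification extends to dependence generated by finitely many latent firm types. Given the numbers of markets and types, entry probabilities are generically determined by finitely many conditional moments and can be estimated at a rate arbitrarily close to root-$n$.

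## 1 Introduction

Firms make many discrete choices that their accounts do not record. They enter foreign markets, add products, and open plants whenever the operating gain exceeds a fixed cost. Accounting data often report only the total profit that results.

Egger and Wang (2025) propose to infer such choices from profits. They locate the export cutoff as a kink in the regression of profits on domestic sales, and they let the kink move with observed surrogates for fixed costs. Export status is not used in estimation. Their model has one foreign market, linear profit functions, and a cutoff that the surrogates determine exactly. They observe that selection in their data is fuzzy, and they leave choices over sets of products or plants to future research.

With many markets and latent fixed costs, the kink disappears. Cutoffs differ among observationally identical firms, so mean profit is smooth in productivity. Each market contributes a censored random variable, and only the noisy sum of these variables is observed. It is not clear that even the number of summands can be learned.

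This paper shows that the summands can be recovered one by one. There are three main results.

First, suppose that the profit shock and the cost draws are independent of each other and of productivity. Suppose also that costs are bounded below, that profit functions and cost distributions are smooth, and that each market has firms at its entry margin. Then profits near one productivity level identify the number of markets and the law of the shock. They also identify each market's entry probability, marginal profitability, and distribution of gains at that level (Theorem 1). No functional form, market-specific regressor, or large support is needed, and markets may be identical. The theorem also covers many unbounded cost distributions, including the normal. An exactly exponential lower tail gives a counterexample.

Second, the costs may be correlated across markets, with the profit shock, and with productivity, through an unknown finite number of latent firm types. Among structures that satisfy explicit nondegeneracy conditions, the types and their markets are identified (Theorem 2).

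Third, identification does not rest on the extreme tails of the profit distribution. Given the numbers of markets and types, the entry probabilities are generically the roots of a polynomial whose coefficients are rational functions of finitely many derivatives of conditional moments. Under smoothness and moment conditions, this gives the rate $n^{-1/2+\epsilon}$ for every $\epsilon>0$ (Theorem 3).

The paper proceeds as follows. Section 2 reviews related work. Section 3 presents the entry model, and Section 4 derives its implications for the data. Section 5 summarizes the results, and Section 6 gives explicit formulas for one export market. Section 7 concludes. Formal statements and proofs are in the Appendix.

## 2 Related Literature and Contribution

### 2.1 Selection into Markets with Heterogeneous Fixed Costs

In Melitz (2003), one productivity cutoff separates exporters from nonexporters. Das, Roberts, and Tybout (2007) and Eaton, Kortum, and Kramarz (2011) let entry costs vary across firms. They estimate parametric models from observed participation and export sales. Adão, Arkolakis, and Ganapati (2020) treat firm heterogeneity nonparametrically and use the observed margins of bilateral exports.

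The closest paper is Egger and Wang (2025), which builds on the kink regression of Hansen (2017). The idea of recovering export cutoffs from profits is theirs. The present paper allows unknown profit functions, latent cost dispersion, and an unknown number of markets. In exchange, it replaces their mean-independence condition by independence conditions and uses more than the conditional mean.

### 2.2 Identification from Outcomes When Choices Are Unobserved

Heckman and Honoré (1990) identify the Roy model from pooled earnings using wide variation in skill prices. Cherapanamjeri et al. (2022) identify linear models from their maximum when regressors and errors are Gaussian. Aguiar, Allen, and Kashaev (2020) recover the profit functions of finitely many ranked types under bounded measurement error. Kitamura and Laage (2018) identify nonparametric mixtures of regressions from local covariate variation. Lewbel and Linton (2002) identify a single nonparametric censored regression whose censored outcome is observed. Equation (3) below is a generating-function form of their moment identities. I know of no earlier result that nonparametrically separates an unknown number of censored regressions from their noisy sum.

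The proofs use differential algebra, which Ljung and Glad (1994) and Hong et al. (2020) apply to dynamic systems with finitely many parameters. The link between generic identification and rational formulas comes from that literature. Allman, Matias, and Rhodes (2009) study generic identification of latent classes from several observed outcomes. Matching singularities to identify summands is familiar from Fefferman (1994). Theorem 2 also uses Ostrowski's theorem on integrals and an argument of Liouville type (see Rosenlicht, 1972). The main new step is the cancellation result in Lemma 2.

## 3 Theoretical Motivation: Entry into Several Markets

### 3.1 Latent Fixed Costs

Let $g_i$ be an observed measure of the productivity of firm $i$, such as domestic sales. All statements are conditional on observed fixed-cost surrogates $m_i$, which are suppressed. Every primitive may depend on $m_i$ without restriction.

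Market $j$ yields the operating profit $O_j(g_i)$ at the fixed cost $F_j(g_i)+\eta_{ij}$. The firm knows $\eta_{ij}$ and the researcher does not. Write $b_j=O_j-F_j$. When decisions are separable across markets, total profit is

$$
\pi_i=a(g_i)+u_i+\sum_{j=1}^J\big(b_j(g_i)-\eta_{ij}\big)_+ .\tag{1}
$$

Here $a$ is domestic profit, and $u_i$ collects domestic fixed costs and measurement error. A market can equally be a product or a plant. The number $J$, the functions $a$ and $b_j$, and all distributions are unknown.

Let $S_j(t)=\mathbb P(\eta_{ij}>t)$. The entry probability is $p_j(g)=1-S_j(b_j(g))$. Selection into market $j$ is positive where $p_j'>0$. It is negative where $p_j'<0$, as happens when fixed costs rise faster than operating profits.

If $b_j$ is increasing, each firm has its own productivity cutoff, and $p_j$ is the distribution function of these cutoffs. The level sets of $p_j$ in $(g,m)$-space are then quantile versions of the threshold contour. The single sharp contour of Egger and Wang (2025) is the limiting case of one market with degenerate $\eta_{i1}$. This paper treats dispersed costs.

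### 3.2 Discussion

Two obstacles appear already with $J=1$ and bounded $\eta$. Both follow from the identity

$$
a+u+(b-\eta)_+=(a+b)+(u-\eta)+(\eta-b)_+ .
$$

First, the structures $(a,u,b,\eta)$ and $(a+b,\,u-\mathbb E\eta,\,-b,\,-\eta)$ have the same conditional mean of profits. Their entry probabilities are $p$ and $1-p$. Hence the mean does not reveal the direction of selection, even with linear $a$ and $b$.

Second, if $u$ and $\eta$ may be arbitrarily dependent, replacing $u-\mathbb E\eta$ by $u-\eta$ reproduces profits exactly. Some restriction on dependence is therefore necessary.

## 4 From the Entry Model to the Distribution of Profits

Measure $g$ from the productivity level of interest, so that this level is $g=0$. Normalize $a(0)=b_j(0)=0$ by absorbing constants into $u$ and $\eta_j$. The gain from market $j$ at $g=0$ is then $V_j=(-\eta_j)_+$. Define

$$
C_j(z)=\mathbb Ee^{zV_j},\qquad \psi_j(z,g)=\mathbb Ee^{z(b_j(g)-\eta_j)_+},\qquad \phi(z)=\mathbb Ee^{zu}.
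$$

We have $(b-\eta)_+=b-\min\{b,\eta\}$ and

$$
e^{-z\min\{b,\eta\}}=e^{-z\min\{0,\eta\}}-z\int_0^be^{-zt}1[\eta>t]\,dt .
$$

Taking expectations gives

$$
\psi_j=e^{zb_j}(C_j-I_j),\qquad I_j(z,g)=z\int_0^{b_j(g)}e^{-zt}S_j(t)\,dt .\tag{2}
$$

Let a prime denote differentiation in $g$, and put $\beta_j=b_j'$ and $q_j=\beta_jS_j(b_j)$. Then

$$
\psi_j'=z(\beta_j\psi_j-q_j).\tag{3}
$$

Under independence, the observed transform $M(z,g)=\mathbb E[e^{z\pi}\mid g]$ equals $\phi\, e^{za}\prod_j\psi_j$. With $A=a+\sum_jb_j$, it follows that

$$
\frac{M'}{zM}=A'-\sum_{j=1}^J\frac{q_j}{\psi_j}.\tag{4}
$$

The law of the profit shock has dropped out. The question is whether the sum in (4) determines its terms.

## 5 Nonparametric Identification and Estimation

### 5.1 Overview of the Argument

The terms in (4) have poles at the zeros of $\psi_j$. By (3), the residue at such a zero depends only on how the zero moves with $g$. Poles from markets of the same structure therefore cannot cancel. They must be matched by poles of any competing structure.

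The proof makes this idea algebraic. Suppose that a market has a nonrational $C_j$ and shares a pole with a different market. Then their two transforms satisfy an algebraic equation. That equation can be solved explicitly, and it forces the first market to have no marginal entrants. Hence a market with marginal entrants and nonrational $C_j$ can be matched only by a copy of itself.

### 5.2 Summary of the Identification Result

Under the independence, smoothness, marginal-entrant, and tail conditions in Assumptions 1 and 2, Theorem 1 identifies $J$ and the law of $u$. For each market it identifies the law of $V_j$ and all derivatives of $b_j$ and $p_j$ at zero, including the level $p_j(0)$.

These objects answer counterfactual questions. At given prices, raising the fixed cost of market $j$ by $t>0$ makes a fraction $\mathbb P(0<V_j\le t)$ of all firms with $g=0$ leave that market. This fraction is identified for every $t$.

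Markets are recovered as an unordered list, since profits cannot tell which destination is which. The theorem applies at each value of $(g,m)$ at which its assumptions hold.

### 5.3 Extension: Allowing for Dependence

Let each firm belong to one of $L$ unobserved types, with probabilities $w_\tau(g)$. Within each type, model (1) holds with independent draws and type-specific primitives. After averaging over types, fixed costs can be correlated across markets, with the profit shock, and with productivity.

Theorem 2 identifies $L$, $J$, the type shares, and the local primitives of every type. It is narrower than Theorem 1 in one respect: both the true and the competing structure must satisfy the nondegeneracy conditions in Assumption 3.

### 5.4 Estimation

Theorem 3 takes $J$ and $L$ as given. Outside an algebraic hypersurface in finitely many parameters, plugging local polynomial estimates of conditional moments into fixed rational formulas gives the rate $n^{-1/2+\epsilon}$. With one type and the assumptions of Theorem 1, a polynomial rate holds on that hypersurface as well. Both statements assume an exponential moment for the profit shock. They are pointwise in the true structure, and the proof gives no explicit bound on the number of moments.

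## 6 Illustration: A Single Export Market

For $J=1$, four cumulants give explicit formulas. Let $\kappa_k(g)$ be the $k$th conditional cumulant of profits, and let $\nu(g)=\mathbb E(b(g)-\eta)_+$ be the mean gain from exporting. Under Assumption 1 and $\mathbb Eu^4<\infty$,

$$
\kappa_2'=2(1-p)\,b'\,\nu .\tag{5}
$$

Thus selection is positive exactly where the variance of profits rises with productivity.

Let a dot denote differentiation with respect to $\kappa_2$, so that $\dot f=f'/\kappa_2'$. The functions $\xi=\dot\kappa_3$ and $\omega=\dot\kappa_4$ are observable. Theorem 4 shows that

$$
(36-8\xi\dot\xi+6\dot\omega)\,\nu^2+(12\xi+2\xi\dot\omega-2\dot\xi\omega)\,\nu+3\omega-4\xi^2=0\tag{6}
$$

and

$$
\frac{p}{1-p}=\frac{\nu\,(3-2\dot\xi\nu)}{3\nu+\xi}.\tag{7}
$$

When $3\omega\ne4\xi^2$, the share of exporters is therefore one of at most two numbers computed without observing who exports.

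## 7 Conclusions

Under independence, smoothness, marginal entry, and a mild tail condition, total profits identify the entry margin of every market separately. The same holds within a nondegenerate class of latent-type models. The approach of inferring cutoffs from profits thus extends to unknown profit functions, fuzzy selection, and many simultaneous decisions.

The analysis requires separable entry decisions and a productivity measure observed without error. It does not allow arbitrary dependence of the profit shock on productivity. Relaxing these conditions, bounding the number of moments, and assessing finite-sample performance remain open.

## Appendix A: Details of the Identification and Estimation Results

Throughout, smooth means infinitely differentiable, and Taylor series are taken at zero. Two structures are *observationally equivalent* if they give the same conditional law of $\pi$ for almost every $g$ in some neighborhood of zero.

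**Assumption 1 (Entry model).**

1. The variables $u,\eta_1,\dots,\eta_J,g$ are mutually independent. The support of $g$ contains a neighborhood of zero.
2. The functions $a$, $b_j$, and $S_j$ are smooth near zero, and $C_j(z)<\infty$ for some $z>0$.
3. $p_j'(0)\neq0$ for every $j$.

Assumption 1.3 says that each market has marginal entrants. It implies $b_j'(0)\ne0$ and $0<p_j(0)<1$. A market that every firm enters, or that no firm enters, could not be distinguished from the domestic component. No moment of $u$ is required.

**Assumption 2 (Tail).** No $C_j$ is a rational function of $z$.

Under Assumption 1, this holds whenever $C_j$ is entire, and hence whenever $\eta_j$ is bounded below or normal. Indeed, an entire rational function that is bounded on the imaginary axis is constant. That would give $V_j=0$, contrary to $p_j(0)>0$.

The *local structure* consists of $J$, the law of $u$, the Taylor series of $a$, and the unordered list of the $J$ triples

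$$
(\text{Taylor series of }b_j,\ \ \text{Taylor series of }S_j,\ \ \text{law of }V_j).
$$

For analytic primitives, it determines the functions near zero.

**Theorem 1.** *Let a structure satisfy Assumptions 1 and 2. Every observationally equivalent structure that satisfies Assumption 1, with any finite number of markets, has the same local structure.*

*The conclusion also holds, except for the law of $u$, if each structure contains an additional independent centered normal error whose variance is an unknown smooth function of $g$.*

Assumption 2 cannot be dropped. Let $J=1$ and $\mathbb P(\eta\le t)=\min\{ce^{\lambda t},1\}$, with $0<c<1$ and $\lambda>0$. Near $g=0$,

$$
\psi=\frac{1-z(1-p)/\lambda}{1-z/\lambda}.
$$

Take $\tilde\lambda$ slightly above $\lambda$ and define $1-\tilde p=(1-p)\tilde\lambda/\lambda$. This entry probability arises from a market of the same form with rate $\tilde\lambda$, $\tilde c=\tilde p(0)$, and $\tilde b=\tilde\lambda^{-1}\log(\tilde p/\tilde c)$. Add to $u$ an independent variable that is zero with probability $\lambda/\tilde\lambda$ and exponential with rate $\lambda$ otherwise. Its transform is $(1-z/\tilde\lambda)/(1-z/\lambda)$. Hence $M$ is unchanged, although $\tilde p\ne p$.

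The next assumption introduces latent types.

**Assumption 3 (Latent types).**

1. There are $L$ types. Their probabilities $w_\tau(g)$ are smooth near zero, with $w_\tau(0)>0$. Given type $\tau$, profits follow (1) with $J\ge1$ markets and primitives $(a_\tau,u_\tau,b_{j\tau},\eta_{j\tau})$ that satisfy Assumption 1. The transform $\phi_\tau(z)=\mathbb Ee^{zu_\tau}$ is finite near zero.
2. Group the pairs $(j,\tau)$ by the Taylor series of $b_{j\tau}$. Within each group, the Taylor series of the derivatives $S_{j\tau}^{(l)}$, $l\ge0$, are linearly independent.
3. The $L2^J$ functions $\phi_\tau\prod_{j\in B}C_{j\tau}$, for $\tau\le L$ and $B\subseteq\{1,\dots,J\}$, are linearly independent over the rational functions of $z$.
4. If $J=1$, the $2L$ numbers $a_\tau'(0)$ and $a_\tau'(0)+b_{1\tau}'(0)$ are distinct.

For $J\geq2$, types may share their profit functions and have constant shares. Unlike Theorem 1, this assumption excludes identical markets.

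Assumptions 3.2 and 3.3 hold, for example, if all $u_\tau$ and $\eta_{j\tau}$ are normal with variances that are linearly independent over $\mathbb Q$. To check 3.2, extend a linear relation to the real line by analyticity, differentiate it, and take Fourier transforms. This gives a relation with polynomial coefficients among Gaussian functions with distinct variances, so all coefficients vanish. To check 3.3, note that as $z\to+\infty$ the logarithms of the $L2^J$ functions are asymptotic to distinct multiples of $z^2$. Finite mixtures of such normal laws are weakly dense among all joint laws of $(u,\eta_1,\dots,\eta_J)$.

**Theorem 2.** *Two observationally equivalent structures that satisfy Assumption 3 have the same $L$ and $J$. After relabeling the types, they have the same Taylor series of $w_\tau$ and the same local structure for every type.*

For estimation, fix $J$ and $L$. Let $\vartheta$ list the following countably many coordinates:

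- the Taylor coefficients of $a_\tau$ and $b_{j\tau}$ of order at least one;
- all Taylor coefficients of $S_{j\tau}$ and of $w_1,\dots,w_{L-1}$;
- the moments of $u_\tau$ and $V_{j\tau}$ of order at least one.

By (2), each observable quantity

$$
\mu_{kl}=\frac{\partial^l}{\partial g^l}\,\mathbb E[\pi^k\mid g]\Big|_{g=0}
$$

is a polynomial in finitely many coordinates of $\vartheta$, with rational coefficients. Write $\mu^N=(\mu_{kl})_{k,l\le N}$.

A *feature* is a polynomial $f(\vartheta)$ with rational coefficients that is invariant to relabeling types and markets. One example is the share of firms that enter some market, $1-\sum_\tau w_\tau(0)\prod_jS_{j\tau}(0)$. Others are the coefficients of the polynomial $\prod_{j,\tau}(X-p_{j\tau}(0))$ in $X$.

**Assumption 4 (Sampling).** The observations $(\pi_i,g_i)$, $i\le n$, are i.i.d. from a structure $\vartheta_0$ that satisfies Assumption 3.1. The density of $g_i$ is continuous and positive at zero. The surrogates $m_i$ are absent or held at one discrete value.

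The conditional moments of $\pi$ are then smooth near zero. Local polynomial regression of degree $s-1\ge l$, with bandwidth $n^{-1/(2s+1)}$, estimates $\mu_{kl}$ with error $O_p(n^{-(s-l)/(2s+1)})$ (Stone, 1980). Hence, for every $N$ and $\epsilon>0$, there is an estimator with

$$
\hat\mu^N-\mu^N(\vartheta_0)=O_p(n^{-1/2+\epsilon}).\tag{8}
$$

**Theorem 3.** *Fix $J$, $L$, and a feature $f$, and let Assumption 4 hold.*

*(a) There are an integer $N$ and polynomials $P,Q$ with rational coefficients, depending only on $(J,L,f)$, such that $Q(\mu^N(\vartheta))$ is not identically zero and*

$$
Q(\mu^N(\vartheta))\,f(\vartheta)=P(\mu^N(\vartheta))\quad\text{for all }\vartheta .
$$

*If $Q(\mu^N(\vartheta_0))\ne0$, then $P(\hat\mu^N)/Q(\hat\mu^N)-f(\vartheta_0)=O_p(n^{-1/2+\epsilon})$.*

*(b) Let $L=1$ and let $\vartheta_0$ satisfy Assumption 2. There are integers $N,r\ge1$ and polynomials $P_{kl}$, which may depend on $\vartheta_0$, such that*

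$$
\big(f(\vartheta)-f(\vartheta_0)\big)^r=\sum_{k,l\le N}P_{kl}(\vartheta)\big(\mu_{kl}(\vartheta)-\mu_{kl}(\vartheta_0)\big).\tag{9}
$$

*Let $\hat\vartheta$ minimize $\|\mu^N(\vartheta)-\hat\mu^N\|$ over a compact box, in the finitely many coordinates involved, that contains the true values. Then $f(\hat\vartheta)-f(\vartheta_0)=O_p(n^{-(1/2-\epsilon)/r})$.*

The exceptional set in (a) is closed and Lebesgue-null in the coordinates involved. Simple roots of a monic polynomial are locally Lipschitz in its coefficients. Part (a) therefore gives the same rate for the entry probabilities when they are distinct. Roots are always locally Hölder in the coefficients, so part (b) gives a polynomial rate for them without that condition.

**Theorem 4.** *Let $J=L=1$, let Assumption 1 hold, and let $\mathbb Eu^4<\infty$. Then (5)–(7) hold near zero, and $\kappa_2'$ has the sign of $p'$. If $3\omega\ne4\xi^2$ at zero, the first four conditional cumulant functions leave at most two possible values of $(\nu(0),p(0))$.*

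## Appendix B: Proofs

Let $\mathbb F=\mathbb C((g))$ be the field of formal Laurent series, and let $\mathbb K=\mathbb F(z)$. The derivation is $d/dg$, with $z'=0$. It extends uniquely to algebraic extensions. The *degree* of an element of $\mathbb K$ is the degree in $z$ of its numerator minus that of its denominator. Differentiation does not raise the degree of a polynomial in $z$. Therefore

$$
f'/f\ \text{ has degree at most zero for every nonzero } f\in\mathbb K.\tag{10}
$$

A *formal market* is a triple of series $b\in g\mathbb C[[g]]$, $S\in\mathbb C[[t]]$, and $C\in1+z\mathbb C[[z]]$. The Taylor series of an actual market form one. Define $\beta,q,I,\psi$ as in Section 4. Then $\psi\in\mathbb C[[g,z]]$ satisfies (3) and equals one at $z=0$. If $q\ne0$, put $\theta=\psi/q\in\mathbb F[[z]]$. Then

$$
\theta'=\alpha\theta-z,\qquad \alpha=z\beta-q'/q,\qquad\beta\neq0 .\tag{11}
$$

The series $\theta$ determines the formal market. Its value at $z=0$ gives $q$ and hence $\psi$. Equation (11) gives $\beta$ and hence $b$. Finally, $S(b)=q/\beta$ gives $S$, and $\psi(z,0)=C$.

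**Lemma 1.**

*(i) If $\beta,v\in\mathbb F$ and $\beta\ne0$, then $f'=(z\beta+v)f$ has no nonzero solution algebraic over $\mathbb K$.*

*(ii) Equation (11) has at most one solution in $\overline{\mathbb K}$, and such a solution lies in $\mathbb K$.*

*(iii) If $C$ is not rational, then $\theta$ is transcendental over $\mathbb K$.*

*Proof.* (i) The $d$ conjugates of a solution satisfy the same equation. Their product lies in $\mathbb K$ and has logarithmic derivative $d(z\beta+v)$. This contradicts (10).

(ii) The difference of two solutions vanishes by (i). In particular, a solution equals all its conjugates.

(iii) If $\theta$ is algebraic, then $\psi\in\mathbb K$ by (ii). Write $Q\psi=P$ with $P,Q\in\mathbb C[[g]][z]$ not both divisible by $g$. Setting $g=0$ gives $Q(0,z)C(z)=P(0,z)$. Here $Q(0,z)\ne0$, since otherwise both polynomials would vanish at $g=0$. Thus $C$ is rational. ∎

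**Lemma 2 (Cancellation).** *Let $\theta_1,\dots,\theta_N$ belong to distinct formal markets with $q_k\neq0$. Let $n_1,\dots,n_N$ be nonzero integers such that*

$$
\sum_{k=1}^N\frac{n_k}{\theta_k}\in\mathbb K .\tag{12}
$$

*If $\theta_1$ is transcendental over $\mathbb K$, then $S_1(b_1)$ is a constant series.*

*Proof.* **Step 1: another market shares the pole.** Put $X=\theta_1$. Complete $X$ to a transcendence basis of $\mathbb K(\theta_1,\dots,\theta_N)$ over $\mathbb K$, using some of the other $\theta_k$. Let $\mathbb L$ be the algebraic closure of the field that these other basis elements generate over $\mathbb K$. By (11), $\mathbb L$ is a differential field.

The field of Puiseux series in $X$ over $\mathbb L$ is algebraically closed. Hence $\mathbb K(\theta_1,\dots,\theta_N)$ embeds in it, with $\mathbb K$ and the basis fixed. On Puiseux series, define the derivation

$$
D\sum_ry_rX^r=\sum_ry_r'X^r+(\alpha_1X-z)\sum_rr\,y_rX^{r-1}.
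$$

It agrees with the original derivation on $\mathbb K$ and on the basis. By uniqueness of algebraic extensions of derivations, it agrees on the whole embedded field.

Let $Z$ be the set of $k$ for which $\theta_k$ has positive order in $X$. It contains $1$. For $k\in Z$, write $\theta_k=\sum_{r>0}y_rX^r$. Comparing coefficients of $X^r$ in (11) gives

$$
z(r+1)\,y_{r+1}=y_r'+(r\alpha_1-\alpha_k)\,y_r+z\,1[r=0].
$$

Since $y_r=0$ for $r\le0$, we obtain $y_r=0$ for $0<r<1$, and $y_1=1$. By induction, only integer exponents occur, and all coefficients lie in $\mathbb K$. Thus

$$
\theta_k\in X+X^2\mathbb K[[X]]\qquad\text{for }k\in Z.
$$

For $k\notin Z$, the series $1/\theta_k$ has no negative exponent. The coefficient of $X^{-1}$ in (12) therefore gives $\sum_{k\in Z}n_k=0$. So $Z$ contains some $k\ne1$. Fix this $k$ and write $y(X)$ for the series of $\theta_k$.

**Step 2: solving for $y$.** Let $f=\partial_Xy\in1+X\mathbb K[[X]]$ and $\delta=\alpha_k-\alpha_1$. We have $\partial_XD=D\partial_X+\alpha_1\partial_X$. Differentiating $Dy=\alpha_ky-z$ in $X$ therefore yields

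$$
Df=\delta f.\tag{13}
$$

The series $y$ is algebraic over $\mathbb L(X)$, and hence so is $f$. Expand a polynomial equation for $f$ in a $\mathbb K$-basis of $\mathbb L$. Since $f\in\mathbb K[[X]]$, this shows that $f$ is algebraic over $\mathbb K(X)$.

Let $f^d+h_1f^{d-1}+\dots+h_d=0$ be its minimal equation, so that $h_d\ne0$. Apply $D$ and subtract $d\delta$ times the equation. By (13) and minimality,

$$
Dh_l=l\delta\, h_l\qquad\text{for every }l .
$$

Factor a nonzero $h_l$ as $c\prod_T(X-T)^{e_T}$, with $c\in\mathbb K$, distinct $T\in\overline{\mathbb K}$, and nonzero integers $e_T$. Then

$$
l\delta=\frac{c'}{c}+\alpha_1\sum_Te_T+\sum_Te_T\,\frac{\alpha_1T-z-T'}{X-T}.
$$

The left side does not involve $X$. Hence every $T$ that occurs solves $T'=\alpha_1T-z$. By Lemma 1(ii), there is at most one such $T$. It lies in $\mathbb K$, and it is nonzero.

Thus $h_l=c_l(X-T)^{e_l}$, where $e_l=0$ if no such $T$ exists. Comparing terms of degree one in $z$ and using (10) gives $e_l\beta_1=l(\beta_k-\beta_1)$. It follows that

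$$
\lambda:=\beta_k/\beta_1-1\ \text{ is a rational number, and } e_l=l\lambda\ \text{ whenever }h_l\ne0 .
$$

An element of $\mathbb K[[X]]$ that is algebraic over $\mathbb K$ lies in $\mathbb K$. If $\lambda=0$, all $h_l$ lie in $\mathbb K$, so $f=1$ and $\theta_k=\theta_1$. This is excluded because the markets are distinct.

Hence $\lambda\ne0$, and $T$ exists. Divide the minimal equation by $(1-X/T)^{d\lambda}$. The result shows that $f\,(1-X/T)^{-\lambda}$ is algebraic over $\mathbb K$. Its constant term is one, so

$$
f=(1-X/T)^\lambda .\tag{14}
$$

Put $\rho=1+\lambda=\beta_k/\beta_1$, which is neither zero nor one. Integrating (14) gives $1-\rho y/T=(1-X/T)^\rho$. Write $\rho=r/s$ with integers $r$ and $s>0$. Since the embedding is injective,

$$
(1-\rho\,\theta_k/T)^s=(1-\theta_1/T)^r\quad\text{in }\mathbb F((z)).\tag{15}
$$

**Step 3: behavior at $z=0$.** We have $D(X-T)=\alpha_1(X-T)$. Equations (13) and (14) therefore give

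$$
\delta=\lambda(\alpha_1-T'/T)=\lambda z/T .
$$

The polynomial $\delta$ has degree one in $z$ and leading coefficient $\lambda\beta_1$. Hence $1/T=\beta_1+v/z$ for some $v\in\mathbb F$.

Both $\theta_1$ and $\theta_k$ are nonzero at $z=0$. If $v\ne0$, the two sides of (15) have orders $-s$ and $-r$ in $z$. This forces $\rho=1$, a contradiction.

So $v=0$ and $T=1/\beta_1$. Substituting into $T'/T=\alpha_1-z/T$ gives $\beta_1'/\beta_1=q_1'/q_1$. Therefore $S_1(b_1)=q_1/\beta_1$ is constant. ∎

**Proof of Theorem 1.** Mark the competing structure by tildes. By continuity, the two conditional characteristic functions agree for every $g$ near zero. They do not vanish for small imaginary $z$ and small $g$. There, (4) gives

$$
\sum_j\frac{q_j}{\psi_j}-\sum_k\frac{\tilde q_k}{\tilde\psi_k}=A'-\tilde A'+\frac z2\,(\sigma^2-\tilde\sigma^2)' ,\tag{16}
$$

where $\sigma^2$ and $\tilde\sigma^2$ are the variances of the additional normal errors, or zero if there are none. All terms are smooth in $(z,g)$, so (16) also holds for their Taylor series.

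Collect equal formal markets and discard those whose net multiplicity is zero. What remains is a relation of the form (12). By Assumption 1.3, $S(b)$ is nonconstant for every market in either structure. Lemma 2 then shows that every remaining $\theta$ is algebraic over $\mathbb K$.

By Assumption 2 and Lemma 1(iii), no true market remains. Each true market therefore occurs in the competing structure with the same multiplicity. Any further competing markets have $\psi\in\mathbb K$ by Lemma 1(ii). By (16), the sum of their terms $q/\psi$ is a polynomial in $z$.

Suppose that such a further market exists. By (3) and (10), $z(\beta-q/\psi)$ has degree at most zero. Thus $\psi$ takes the value $q/\beta=S(b)$ at $z=\infty$. This value is neither zero nor one, while $\psi=1$ at $z=0$. So $\psi$ is a nonconstant rational function of degree zero, and it has a zero $\zeta\in\overline{\mathbb F}\setminus\{0\}$.

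Write $\psi=(z-\zeta)h$, where $h$ has no pole at $\zeta$. Then $h'$ has no pole at $\zeta$ either. Evaluating (3) at $z=\zeta$ gives

$$
\zeta'\,h(\zeta)=\zeta q\neq0 .
$$

Hence $q/\psi$ has a simple pole at $\zeta$, with residue $\zeta'/\zeta\ne0$. Every other further market has either no pole at $\zeta$ or the same residue. Their sum thus has a pole, a contradiction.

The two lists of formal markets coincide. Setting $z=0$ in (16) shows that $a$ and $\tilde a$ have the same Taylor series. Each $C_j$ is finite near zero, so its series determines the law of $V_j$.

Finally, suppose that there is no additional normal error. At $g=0$, we have $(\phi-\tilde\phi)\prod_jC_j=0$ on the imaginary axis. The product $\prod_j C_j$ is analytic near that axis and has only isolated zeros. By continuity, $\phi=\tilde\phi$ on the axis. ∎

For Theorem 2, we work in the differential field $\mathbb C(z)((g))$. It contains $\mathbb K$, and its field of constants is $\mathbb C(z)$. Let $\mathcal E$ be the differential subfield generated over $\mathbb K$ by all $e^{zb}$ with $b\in g\mathbb C[[g]]$. Each $I_{j\tau}$ lies in $\mathbb C[z][[g]]$, and

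$$
I_{j\tau}'=z\,q_{j\tau}e^{-zb_{j\tau}}\in\mathcal E .\tag{17}
$$

Distinct exponentials $e^{zb}$ are linearly independent over $\mathbb K$. To see this, take a shortest linear relation, divide by its first term, and differentiate. By minimality, every other term $Re^{zb}$ has derivative zero. This contradicts Lemma 1(i).

We use the following theorem of Ostrowski (1946); see also Kolchin (1968). *Let $\mathcal E\subseteq\mathcal E_1$ be differential fields of characteristic zero with the same constants. If finitely many elements of $\mathcal E_1$ have derivatives in $\mathcal E$ and are algebraically dependent over $\mathcal E$, then some nontrivial linear combination of them with constant coefficients lies in $\mathcal E$.*

**Lemma 3.** *If all $b_{j\tau}'(0)\ne0$ and Assumption 3.2 holds, the $I_{j\tau}$ are algebraically independent over $\mathcal E$.*

*Proof.* Index the pairs $(j,\tau)$ by $k$. By Ostrowski's theorem, it suffices to show that $T=\sum_kc_kI_k\in\mathcal E$, with $c_k\in\mathbb C[z]$, forces all $c_k=0$.

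The $b_k$ and the exponents needed to express $T$ generate a free abelian group of finite rank. The exponentials of a basis of this group are algebraically independent over $\mathbb K$. Expand $T$ as an iterated Laurent series in them. The derivation acts term by term and preserves each monomial.

Fix one of the series $b_k$ and call it $b$. Let $R\in\mathbb K$ be the coefficient of $e^{-zb}$ in $T$. By (17),

$$
R'-zb'R=zb'\sum_{k:\,b_k=b}c_kS_k(b).
$$

Since $b'(0)\neq0$, we may use $t=b(g)$ as the variable of $\mathbb F$. The equation becomes

$$
(\partial_t-z)R=z\sum_{k:\,b_k=b}c_k(z)S_k(t).
$$

The right side is a polynomial in $z$. If $R$ had a pole at $z=\zeta$ with $\partial_t\zeta\ne0$, the left side would have a pole there of higher order. So all poles of $R$ are complex numbers. Hence $PR\in\mathbb F[z]$ for some nonzero $P\in\mathbb C[z]$.

The $\mathbb C$-linear map $\mathbb F[z]\to\mathbb F$ given by $hz^l\mapsto\partial_t^lh$ annihilates $(\partial_t-z)\mathbb F[z]$. Multiplying the last display by $P$ and applying this map gives

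$$
\sum_{k:\,b_k=b}(zPc_k)(\partial_t)\,S_k=0 .
$$

By Assumption 3.2, all $c_k$ in this group vanish. The group was arbitrary. ∎

**Proof of Theorem 2.** **Step 1: an observable vector space.** Put

$$
A_\tau=a_\tau+\sum_jb_{j\tau},\quad e_\tau=w_\tau e^{zA_\tau},\quad I_{B\tau}=\prod_{j\in B}I_{j\tau},\quad c_{B\tau}=\phi_\tau\prod_{j\notin B}C_{j\tau}.
$$

By (2), the Taylor series of the observed transform is

$$
M=\sum_{\tau,B}(-1)^{|B|}\,c_{B\tau}\,e_\tau I_{B\tau},\tag{18}
$$

where $c_{B\tau}\in\mathbb C[[z]]$ and $e_\tau I_{B\tau}\in\mathbb C[z][[g]]$.

Apply a $\mathbb C(z)$-linear functional $\Lambda:\mathbb C((z))\to\mathbb C(z)$ to the coefficient of each power of $g$ in $M$. This replaces $c_{B\tau}$ by $\Lambda(c_{B\tau})$ in (18). By Assumption 3.3, these values can be chosen freely. As $\Lambda$ varies, we therefore obtain exactly

$$
\mathcal S=\operatorname{span}_{\mathbb C(z)}\{e_\tau I_{B\tau}\}.
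$$

This space depends only on $M$, so $\mathcal S=\tilde{\mathcal S}$.

By Lemma 3, we may regard the elements of $\mathcal S$ as polynomials over $\mathcal E$ in the variables $I_{j\tau}$. Every nonconstant monomial that occurs is a product of distinct variables of a single type $\tau$. Its coefficient lies in $\mathbb C(z)e_\tau$.

**Step 2: the numbers of markets and types.** Since $\tilde e_\sigma\tilde I_{k\sigma}\in\mathcal S$, each $\tilde I_{k\sigma}$ is a polynomial over $\mathcal E$ in the $I_{j\tau}$. Ostrowski's theorem and Lemma 3 give

$$
\tilde I_{k\sigma}=\ell_{k\sigma}+T_{k\sigma},
$$

where $T_{k\sigma}\in\mathcal E$ and $\ell_{k\sigma}$ is a linear form in the $I_{j\tau}$ with coefficients in $\mathbb C(z)$.

Lemma 3 for the competing structure shows that these forms are linearly independent. Hence $\tilde J\tilde L\le JL$. Moreover, $\tilde e_\sigma\prod_k\tilde I_{k\sigma}\in\mathcal S$ has degree $\tilde J$, so $\tilde J\le J$. By symmetry, $\tilde J=J$ and $\tilde L=L$.

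**Step 3: matching the markets.** We show that, after relabeling,

$$
\tilde e_\tau=\lambda_\tau e_\tau,\qquad\tilde I_{j\tau}=d_{j\tau}I_{j\tau},\tag{19}
$$

with nonzero $\lambda_\tau,d_{j\tau}\in\mathbb C(z)$.

Suppose first that $J\ge2$. For $j\ne k$, the quadratic part of $\tilde e_\sigma\tilde I_{j\sigma}\tilde I_{k\sigma}\in\mathcal S$ is $\tilde e_\sigma\ell_{j\sigma}\ell_{k\sigma}$. It contains no square, so the two forms involve disjoint sets of variables. It contains no product across types, so all these variables belong to one type.

The $J$ forms $\ell_{1\sigma},\dots,\ell_{J\sigma}$ thus involve disjoint nonempty subsets of the $J$ variables of one type. Each is a multiple of a single variable. By linear independence, different $\sigma$ correspond to different types. Relabel so that $\tilde I_{j\tau}=d_{j\tau}I_{j\tau}+T_{j\tau}$.

In $\tilde e_\tau\tilde I_{j\tau}\tilde I_{k\tau}$, the coefficients of $I_{j\tau}I_{k\tau}$ and of $I_{k\tau}$ are $\tilde e_\tau d_{j\tau}d_{k\tau}$ and $\tilde e_\tau T_{j\tau}d_{k\tau}$. Both lie in $\mathbb C(z)e_\tau$. Hence $\tilde e_\tau=\lambda_\tau e_\tau$ and $T_{j\tau}\in\mathbb C(z)$. Since $I_{j\tau}$ and $\tilde I_{j\tau}$ vanish at $g=0$, we get $T_{j\tau}=0$.

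Now suppose that $J=1$, and drop the market index. By Assumption 3.4, the $e_\tau$ are linearly independent over $\mathbb K$. Since $\tilde e_\sigma\tilde I_\sigma\in\mathcal S$, we have $\tilde e_\sigma\in\mathbb C(z)e_\tau$ for every $\tau$ that occurs in $\ell_\sigma$. So only one $\tau$ occurs. After relabeling, $\tilde e_\tau=\lambda_\tau e_\tau$ and $\tilde I_\tau=d_\tau I_\tau+T_\tau$.

The constant term of $\tilde e_\tau\tilde I_\tau$ shows that $T_\tau$ is a $\mathbb C(z)$-combination of the ratios $e_\sigma/e_\tau$. Therefore

$$
T_\tau'=z\tilde q_\tau e^{-z\tilde b_\tau}-zd_\tau q_\tau e^{-zb_\tau}
$$

is a $\mathbb K$-combination of the exponentials $e^{z(A_\sigma-A_\tau)}$. By Assumption 3.4, none of these is $e^{-zb_\tau}$. The two terms on the right must therefore cancel. So $T_\tau'=0$, and evaluation at $g=0$ gives $T_\tau=0$. This proves (19) in both cases.

**Step 4: the scale factors.** The lowest-order terms in $g$ in (19) give

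$$
\lambda_\tau=\tilde w_\tau(0)/w_\tau(0),\qquad d_{j\tau}=\tilde q_{j\tau}(0)/q_{j\tau}(0).
$$

Thus these factors do not depend on $z$. Substitute (19) into the two expressions (18) for $M$, and apply all functionals $\Lambda$. Lemma 3 yields

$$
c_{B\tau}=\lambda_\tau\,\tilde c_{B\tau}\prod_{j\in B}d_{j\tau}\tag{20}
$$

for nonempty $B$. When $J=1$, linear independence of the $e_\tau$ gives (20) for empty $B$ as well.

Divide (20) for $B=\{1,\dots,J\}\setminus\{j\}$ by (20) for the full set. This gives $C_{j\tau}=\tilde C_{j\tau}/d_{j\tau}$. Setting $z=0$ shows that $d_{j\tau}=1$. Equation (20) for the full set then reads $\phi_\tau=\lambda_\tau\tilde\phi_\tau$, so $\lambda_\tau=1$.

Hence $C_{j\tau}$, $\phi_\tau$, $I_{j\tau}$, and $e_\tau$ agree in the two structures. By (17), $I_{j\tau}$ determines $q_{j\tau}$, $b_{j\tau}$, and $S_{j\tau}$. The series $e_\tau$ then determines $w_\tau$ and $a_\tau$. The transforms are finite near zero, so they determine the laws of $V_{j\tau}$ and $u_\tau$. ∎

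**Proof of Theorem 3.** (a) Any complex vector $\vartheta$ defines formal series as in (18). Apart from its last sentence, the proof of Theorem 2 applies to such series. It uses only Assumptions 3.2–3.4 and the conditions $w_\tau(0)b_{j\tau}'(0)S_{j\tau}(0)\ne0$.

Call $\vartheta$ *generic* if its coordinates are algebraically independent over $\mathbb Q$. A generic vector satisfies all these conditions. This is immediate for the nonvanishing conditions and for Assumption 3.4. Assumptions 3.2 and 3.3 each require a sequence of finite families of series to be linearly independent over $\mathbb C$. For 3.3, these are the families $\{z^lc_{B\tau}:l\le d\}$, $d\ge0$. For each family, some minor of its coefficient matrix is nonzero in the normal example of Appendix A. That minor is a nonzero polynomial in $\vartheta$ over $\mathbb Q$, so it does not vanish at a generic vector.

Fix a generic $\vartheta^*$, and let $k_0$ be the field generated over $\mathbb Q$ by all $\mu_{kl}(\vartheta^*)$. Let $\chi$ be an automorphism of $\mathbb C$ that fixes $k_0$. Then $\chi(\vartheta^*)$ is generic and has the same series $M$. By the proof of Theorem 2, it is a relabeling of $\vartheta^*$. Hence

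$$
\chi\big(f(\vartheta^*)\big)=f\big(\chi(\vartheta^*)\big)=f(\vartheta^*).
$$

Every complex number outside the countable field $k_0$ is moved by some automorphism that fixes $k_0$. Thus $f(\vartheta^*)\in k_0$. In other words, $f(\vartheta^*)=P(\mu^N(\vartheta^*))/Q(\mu^N(\vartheta^*))$ for some $N$ and some polynomials $P,Q$ over $\mathbb Q$, with a nonzero denominator.

After clearing the denominator, this is a polynomial relation over $\mathbb Q$ among algebraically independent numbers. It therefore holds identically in $\vartheta$. The rate follows from (8), because $P/Q$ is Lipschitz near any point at which $Q\neq0$.

(b) Let $\vartheta$ be any complex vector with $\mu_{kl}(\vartheta)=\mu_{kl}(\vartheta_0)$ for all $k,l$. The two formal series $M$ agree. Taking logarithmic derivatives gives (16) without the variance term. Formal markets of $\vartheta$ with $q=0$ contribute nothing to its left side.

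By Lemmas 1(iii) and 2, each market of $\vartheta_0$ occurs in $\vartheta$ with the same multiplicity. This accounts for all $J$ markets of $\vartheta$. The series $a$ and $\phi$ then agree as well. So $\vartheta$ is a relabeling of $\vartheta_0$, and $f(\vartheta)=f(\vartheta_0)$.

The Nullstellensatz holds over $\mathbb C$ in countably many variables (Lang, 1952): a polynomial that vanishes at all common zeros of an ideal has a power in that ideal. Applying it to the ideal generated by the $\mu_{kl}(\vartheta)-\mu_{kl}(\vartheta_0)$ gives (9).

The $P_{kl}$ are bounded on the box, and the minimizing property gives

$$
\|\mu^N(\hat\vartheta)-\mu^N(\vartheta_0)\|\le2\,\|\hat\mu^N-\mu^N(\vartheta_0)\|.
$$

The rate follows from (8) and (9). ∎

**Proof of Theorem 4.** Let $v$ and $k$ be the second and third cumulants of $(b(g)-\eta)_+$. Then

$$
1/\psi=1-\nu z+\tfrac12(\nu^2-v)z^2-\tfrac16(k-3\nu v+\nu^3)z^3+O(z^4).
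$$

The cumulants of $u$ do not depend on $g$. Comparing coefficients in $\psi'/\psi=z(\beta-q/\psi)$ therefore gives

$$
\kappa_2'=v'=2q\nu,\qquad\kappa_3'=k'=3q(v-\nu^2),\qquad\kappa_4'=4q(k-3\nu v+\nu^3).
$$

The first equation is (5). Near zero, we have $\nu>0$ and $p<1$, and $p'$ has the sign of $b'\neq0$. Hence $\kappa_2'$ is nonzero and has the sign of $p'$.

Dividing the second and third equations by the first and rearranging gives

$$
v=\nu^2+\tfrac23\xi\nu,\qquad k=2\nu^3+2\xi\nu^2+\tfrac12\omega\nu .
$$

Differentiate with respect to $\kappa_2$, using $\dot v=1$ and $\dot k=\xi$:

$$
1-\tfrac23\dot\xi\nu=\big(2\nu+\tfrac23\xi\big)\dot\nu,\qquad
\xi-2\dot\xi\nu^2-\tfrac12\dot\omega\nu=\big(6\nu^2+4\xi\nu+\tfrac12\omega\big)\dot\nu .\tag{21}
$$

Eliminate $\dot\nu$ by cross-multiplication. The cubic terms cancel, and multiplication by six gives (6).

Next, $\nu'=b'p$ and (5) give $2\nu\dot\nu=p/(1-p)$. Also $3\nu+\xi=3(v+\nu^2)/(2\nu)>0$. The first equation in (21) then yields (7).

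If $3\omega\ne4\xi^2$, the polynomial in (6) is nonzero and has at most two roots. By (7), each admissible root determines $p$. ∎
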